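# A short proof of the maximality theorem for cyclically monotone bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a cyclically monotone normal bifunction on a Banach space, convex and lower semicontinuous in its second argument. Alizadeh, Bianchi, Hadjisavvas and Pini proved that $F$ is BO-maximal cyclically monotone exactly when its associated operator is maximal cyclically monotone. If this holds and $F$ vanishes on the diagonal of its domain, they also showed that the supremum of the chain sums of $F$ has the form $f(y)-f(x)$. Their proof invokes Rockafellar's theorems on the maximality and the integration of subdifferentials. We give a short proof that assumes neither, and needs only Ekeland's principle, the Hahn–Banach theorem and the integral of a monotone function of one variable. We also prove directly their result on $n$-cyclic monotonicity, which concerns $(2n-2)$-cyclically monotone bifunctions on reflexive spaces.

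**Keywords** Cyclically monotone bifunction · BO-maximality · subdifferential · Moreau–Rockafellar theorem · Ekeland's variational principle

## 1 Introduction

A bifunction $F$ on a Banach space $X$ is cyclically monotone when

$$F(x_1,x_2)+F(x_2,x_3)+\dots+F(x_n,x_1)\le 0$$

for every $n\ge2$ and all $x_1,\dots,x_n\in X$. The model example is $F(x,y)=f(y)-f(x)$. Alizadeh, Bianchi, Hadjisavvas and Pini [1] adapted to these bifunctions the maximality condition of Blum and Oettli [4]. Their main result (Theorem 4 and Corollary 2 of [1]) says that, under convexity and lower semicontinuity assumptions, this condition determines a convex potential $f$ up to a constant, and makes the operator associated with $F$ equal to $\partial f$.

The proof in [1] uses Fitzpatrick transforms and the monotonicity properties of an auxiliary bifunction. It then appeals to two theorems of Rockafellar [16]: the subdifferential of a proper lower semicontinuous convex function is maximal monotone, and it determines the function up to a constant. The real difficulty lies in these citations. Indeed, for the model example the result of [1] already asserts that $\partial f$ is maximal cyclically monotone.

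The determination theorem, due to Moreau [14] in Hilbert spaces, has been proved several times. The arguments in [8, 16] pass to the bidual, [18] uses an approximate mean value theorem, and [12] develops an iterative $\varepsilon$-subdifferential method; see also [10, 19]. The proof in [11] combines maximal monotonicity with a comparison theorem for slopes.

In this paper we prove the result of [1], together with the determination theorem behind it, without any of these tools. The idea is to minimize $f+t\|\cdot-a\|$ for a fixed point $a$, and to vary the real parameter $t$. If $\partial f\subseteq\partial g$, the penalized problems for $f$ and for $g$ share a minimizing sequence. Its distance from $a$ tends to a number $r(t)$, and after a normalization

$$f(a)=\int_0^\infty r(t)\,dt=g(a).$$

What remains is a chain of three inclusions between operators.

The ingredients have a history. Producing subgradients from a variational principle goes back to Brøndsted and Rockafellar [7], and potentials built from chains to Rockafellar [15]. Our normalization also appears in [11]. Differentiating an optimal value with respect to a parameter is the envelope argument of [13], and is used for Moreau–Yosida approximations in [3, Section 3.1]. The closest precedent we know is Zlateva's proof by infimal regularization [19], whose text we could not consult. We have not seen the formula above used to prove the determination theorem. Apart from small relaxations of the hypotheses, the theorems themselves are not new.

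Section 2 fixes the terminology and states the three textbook facts that we use. Section 3 proves the determination theorem, and Section 4 the main result. Section 5, which is independent of these two sections, treats the companion result [1, Theorem 5] on $n$-cyclic monotonicity.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and "lsc" means lower semicontinuous. Operators $T:X\rightrightarrows X^*$ are identified with their graphs. For any $f:X\to\mathbb R\cup\{+\infty\}$, convex or not, $x^*\in\partial f(x)$ means that $f(x)$ is finite and $f(y)-f(x)\ge\langle x^*,y-x\rangle$ for all $y$.

We follow the terminology of [1], including the convention $(+\infty)+(-\infty)=-\infty$. Every bifunction $F:X\times X\to\overline{\mathbb R}$ is assumed *normal*: there is a nonempty set $C$, its domain, such that $F(x,y)=-\infty$ exactly when $x\notin C$. We say that $F$ has *closed convex sections* if $F(x,\cdot)$ is convex and lsc for each $x\in C$. The operator associated with $F$ is

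$$A^F(x)=\{x^*\in X^*: F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in X\}.$$

It is empty outside $C$.

Let $n\ge2$. A bifunction $F$, respectively an operator $T$, is *$n$-cyclically monotone* if

$$\sum_{i=1}^nF(x_i,x_{i+1})\le0,\qquad\text{respectively}\qquad\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le0,$$

whenever $x_{n+1}=x_1$ and, in the second case, $x_i^*\in T(x_i)$. *Monotone* refers to $n=2$, and *cyclically monotone* to all $n$ at once. An operator is *maximal* in one of these classes if it has no proper extension in that class.

A *chain* from $x$ to $y$ is a family $x=x_1,\dots,x_n=y$ with $n\ge2$, and its sum is $\sum_{i=1}^{n-1}F(x_i,x_{i+1})$. Let $F_n(x,y)$ be the supremum of these sums for fixed $n$, and let $F_\infty=\sup_nF_n\ge F_2=F$. Only chains with $x_1,\dots,x_{n-1}\in C$ matter, and we consider no others. For $2\le n\le\infty$ put

$$B_n(x)=\{x^*\in X^*: F_n(y,x)\le\langle x^*,x-y\rangle\ \ \forall y\in C\}.$$

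In this notation the maximality conditions of [1] read as follows.

**Definition 1** An $n$-cyclically monotone bifunction $F$ is *BO-maximal $n$-cyclically monotone* if $B_n\subseteq A^F$; for $n=2$ it is called *BO-maximal monotone*. A cyclically monotone $F$ is *BO-maximal cyclically monotone* if $B_\infty\subseteq A^F$.

In particular, if $F_\infty$ is BO-maximal monotone, then $B_\infty\subseteq A^{F_\infty}$.

**Definition 2** A *potential* of $F$ is a function $f:X\to\mathbb R\cup\{+\infty\}$, finite on $C$, such that $F(x,y)\le f(y)-f(x)$ for all $x\in C$ and $y\in X$.

Summing along chains shows that this inequality is equivalent to

$$F_\infty(x,y)\le f(y)-f(x),\qquad x\in C,\ y\in X,\tag{1}$$

which is the form used in [1, Theorem 4].

We take the following facts for granted. The first is Ekeland's principle [9], and the other two are forms of the Hahn–Banach theorem [5]. Here $Z$ is a Banach space and $h:Z\to\mathbb R\cup\{+\infty\}$ is proper.

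- **(E)** If $h$ is lsc and bounded below and $\varepsilon>0$, there is $x$ with $h(x)\le\inf h+\varepsilon$ and $h(x)\le h(y)+\varepsilon\|y-x\|$ for all $y$.
- **(S)** If $h$ is convex, $u:Z\to\mathbb R$ is concave and continuous, and $u\le h$, then $u\le\ell\le h$ for some continuous affine function $\ell$.
- **(A)** If $h$ is convex and lsc, it is the supremum of its continuous affine minorants.

## 3 Recovering a function from its subdifferential

We begin with the usual way of producing subgradients.

**Lemma 1** *Let $f$ be proper, convex and lsc, and let $k:X\to\mathbb R$ be convex and continuous, with $f+k$ bounded below. For each $\varepsilon>0$ there is $(x,x^*)\in\partial f$ such that $(f+k)(x)\le\inf(f+k)+\varepsilon$ and*

$$\langle x^*,y-x\rangle\ge k(x)-k(y)-\varepsilon\|y-x\|\qquad\forall y\in X.\tag{2}$$

*Proof* Applying (E) to $f+k$ gives a point $x$ that satisfies the first inequality and

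$$f(y)-f(x)\ge k(x)-k(y)-\varepsilon\|y-x\|\qquad\forall y\in X.$$

By (S), a continuous affine function of $y$ lies between the two sides. It vanishes at $y=x$, so it has the form $\langle x^*,y-x\rangle$. ∎

Taking for $-k$ an affine minorant of $f$, we see in particular that $\partial f\neq\emptyset$. The next proposition is the heart of the proof.

**Proposition 1** *Let $f,g:X\to\mathbb R\cup\{+\infty\}$ be lsc, with $f$ proper and convex. If $\partial f\subseteq\partial g$, then $g=f+c$ for some $c\in\mathbb R$.*

*Proof* Pick $(x_0,x_0^*)\in\partial f$ and replace each $h\in\{f,g\}$ by $h-h(x_0)-\langle x_0^*,\cdot-x_0\rangle$. The inclusion is preserved, and now both functions are nonnegative and vanish at $x_0$. Fix $a\in X$; we show that $f(a)=g(a)$. For $h\in\{f,g\}$ and $t>0$ let

$$v_h(t)=\inf_{y\in X}\big(h(y)+t\|y-a\|\big).$$

Then

$$\lim_{t\downarrow0}v_h(t)=0,\qquad\lim_{t\to\infty}v_h(t)=h(a).\tag{3}$$

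The first limit follows from $0\le v_h(t)\le t\|x_0-a\|$. For the second, $v_h(t)\le h(a)$; and if $\alpha<h(a)$, then $h>\alpha$ on a ball of some radius $\delta>0$ about $a$, so that $v_h(t)\ge\min\{\alpha,t\delta\}$.

Fix $t>0$. Lemma 1, with $k=t\|\cdot-a\|$ and $\varepsilon=1/m$, gives pairs $(x_m,x_m^*)\in\partial f$ with $t\|x_m-a\|\le v_f(t)+1$. Along a subsequence, $\|x_m-a\|$ converges to a number $r(t)\ge 0$. Since $x_m^*$ is a subgradient of *both* functions, (2) gives, for $h\in\{f,g\}$ and all $y$,

$$h(x_m)+t\|x_m-a\|\le h(y)+t\|y-a\|+\tfrac1m\|y-x_m\|.$$

For any $s>0$, the left side is at least $v_h(s)-(s-t)\|x_m-a\|$. Passing to the limit along the subsequence, and then taking the infimum over $y$, we obtain

$$v_h(s)\le v_h(t)+(s-t)\,r(t).$$

This holds for all $s,t>0$, so

$$(t-s)\,r(t)\le v_h(t)-v_h(s)\le(t-s)\,r(s),\qquad0<s<t.$$

Thus $r$ is nonincreasing. Summing over a partition of $[s,t]$ places $v_h(t)-v_h(s)$ between the lower and upper Riemann sums of $r$, so it equals $\int_s^tr$. By (3),

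$$h(a)=\int_0^\infty r(t)\,dt\in[0,+\infty],$$

and the right side is the same for $h=f$ and $h=g$. ∎

## 4 BO-maximality and maximal cyclic monotonicity

Potentials are supplied by the chain construction of [15], in the form given to it in [1].

**Lemma 2** *Let $F$ be cyclically monotone and $a\in C$. Then $f_a=F_\infty(a,\cdot)$ is a potential of $F$, and $F(a,a)\le f_a(a)\le-F(a,a)$. If $F$ has closed convex sections, then $f_a$ is convex and lsc.*

*Proof* We have $f_a\ge F(a,\cdot)>-\infty$. Let $x\in C$. Closing a chain from $a$ to $x$ into a cycle gives $f_a(x)\le-F(x,a)<+\infty$. Extending it by a point $y$ gives $f_a(x)+F(x,y)\le f_a(y)$. Finally, $f_a$ is a supremum of functions $c+F(x,\cdot)$ with $c\in\mathbb R$ and $x\in C$. ∎

We can now prove the main result, which contains [1, Theorem 4].

**Theorem 1** *Let $F$ be cyclically monotone. Assume that $F$ is BO-maximal cyclically monotone, or that $F_\infty$ is BO-maximal monotone.*

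*(i) Every potential $f$ of $F$ satisfies $\partial f=A^{F_\infty}$. Under the first assumption, also $\partial f=A^F$.*

*(ii) If $f$ is a convex lsc potential, then every lsc potential differs from $f$ by a constant, and $\partial f$ is maximal cyclically monotone.*

*(iii) If $F$ has closed convex sections, then a convex lsc potential $f$ exists. For any such $f$ and any $a\in C$ with $F(a,a)\ge0$,*

$$F_\infty(a,y)=f(y)-f(a)\qquad\forall y\in X.$$

*Proof* (i) For any potential $f$ of any bifunction $F$,

$$A^F\subseteq A^{F_\infty}\subseteq\partial f\subseteq B_\infty.\tag{4}$$

The first inclusion follows from $F\le F_\infty$, and the second from (1). For the third, if $x^*\in\partial f(x)$ and $y\in C$, then $F_\infty(y,x)\le f(x)-f(y)\le\langle x^*,x-y\rangle$. The two assumptions give $B_\infty\subseteq A^F$ and $B_\infty\subseteq A^{F_\infty}$, respectively, and (i) follows.

(ii) By (i), all potentials have the same subdifferential, so Proposition 1 gives the uniqueness. Adding subgradient inequalities shows that $\partial f$ is cyclically monotone. Let $T\supseteq\partial f$ be cyclically monotone. The bifunction

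$$G(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle$$

is normal and cyclically monotone, with closed convex sections. By Lemma 2 it has an lsc potential $g$, and (4) applied to $G$ gives $\partial f\subseteq T\subseteq A^G\subseteq\partial g$. By Proposition 1, $\partial g=\partial f$, and hence $T=\partial f$.

(iii) By Lemma 2, each $f_a$ is a convex lsc potential. By (ii), it differs from $f$ by a constant. If $F(a,a)\ge0$, Lemma 2 also gives $f_a(a)=0$, so $f_a=f-f(a)$. ∎

The equivalence announced in the abstract follows. It contains Corollary 2 of [1].

**Corollary 1** *Let $F$ be cyclically monotone with closed convex sections. Then $F$ is BO-maximal cyclically monotone if and only if $A^F$ is maximal cyclically monotone. Both properties hold if $F$ is BO-maximal $n$-cyclically monotone for some $n$.*

*Proof* The "only if" part is contained in Theorem 1, and the last assertion follows from it because $B_\infty\subseteq B_n$.

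Conversely, let $A^F$ be maximal cyclically monotone and $(x,x^*)\in B_\infty$. It suffices to show that $A^F\cup\{(x,x^*)\}$ is cyclically monotone. A cycle that uses $(x,x^*)$ splits, at the occurrences of this pair, into cycles $(x,x^*),(x_1,x_1^*),\dots,(x_p,x_p^*)$ with $(x_i,x_i^*)\in A^F$. The sum of such a cycle is $0$ if $p=0$. Otherwise it is at most $\langle x^*,x_1-x\rangle+F_\infty(x_1,x)\le0$. ∎

*Remark 1* The hypotheses are slightly weaker than in [1]. In the uniqueness statement the competing potential need not be convex. In (iii), the inequality $F(a,a)\ge0$ is needed only at the point considered, and the last assertion of Corollary 1 needs no condition on the diagonal.

## 5 The $n$-cyclically monotone case

In [1], the next result is reduced to a maximality theorem from [2]. It can be obtained directly from (S) and (A). The method is that of Simons and Zălinescu [17]; see [6] for related arguments with bifunctions.

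**Theorem 2** *Let $X$ be reflexive and $n\ge2$. Let $F$ be $(2n-2)$-cyclically monotone and BO-maximal $n$-cyclically monotone, with closed convex sections. Then $A^F$ is maximal monotone and maximal $n$-cyclically monotone.*

*Proof* The operator $A^F$ inherits $n$-cyclic monotonicity from $F$. Since $n$-cyclically monotone operators are monotone, it is enough to prove maximal monotonicity. Suppose that $\langle x^*-z^*,x-z\rangle\ge0$ for all $(x,x^*)\in A^F$. Replacing $F$ by $F(x+z,y+z)-\langle z^*,y-x\rangle$ preserves the hypotheses and translates $A^F$ by $-(z,z^*)$. So we may assume $(z,z^*)=(0,0)$, and must show that $(0,0)\in A^F$.

Joining two chains into a cycle gives $F_n(w,y)+F_n(y,w)\le0$ for $w,y\in C$. Hence, as in Lemma 2, $F_n(y,\cdot)$ is proper, convex and lsc for $y\in C$. Consider the convex function

$$\varphi(x,x^*)=\sup_{w\in C}\big(\langle x^*,w\rangle+F_n(w,x)\big),$$

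which is the Fitzpatrick transform of order $n$ of [1]. From $F_n(w,y)\le-F_n(y,w)$ we get, for $y\in C$ and $\beta\in\mathbb R$,

$$\langle y^*,\cdot\rangle-\beta\le F_n(y,\cdot)\quad\Longrightarrow\quad\varphi(y,y^*)\le\beta.\tag{5}$$

In particular, $\varphi$ is proper.

If $\varphi(x,x^*)\le\langle x^*,x\rangle$, then $(x,x^*)\in B_n\subseteq A^F$. In that case $F_n(x,x)\ge(n-1)F(x,x)\ge0$, and the choice $w=x$ gives $\varphi(x,x^*)\ge\langle x^*,x\rangle$. Consequently, on all of $X\times X^*$,

$$\varphi(x,x^*)\ge\langle x^*,x\rangle\ge-q(x,x^*),\qquad q(x,x^*):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2.$$

By (S) and reflexivity, there are $(x,x^*)\in X\times X^*$ and $\gamma\in\mathbb R$ such that

$$\varphi(y,y^*)\ge\langle x^*,y\rangle+\langle y^*,x\rangle+\gamma\ge-q(y,y^*)\qquad\forall(y,y^*)\in X\times X^*.$$

Optimizing the second inequality over $(y,y^*)$ gives $\gamma\ge q(x,x^*)$. By the first inequality and (5), for $y\in C$ every continuous affine minorant of $F_n(y,\cdot)$ is at most $-\langle x^*,y\rangle-\gamma$ at the point $x$. By (A), the same bound holds for $F_n(y,x)$. Therefore

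$$\varphi(x,x^*)\le-\gamma\le-q(x,x^*)\le\langle x^*,x\rangle,$$

so $(x,x^*)\in A^F$. Then $0\le\langle x^*,x\rangle\le\varphi(x,x^*)\le-q(x,x^*)$, which forces $(x,x^*)=(0,0)$. ∎
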